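# The Complexity of Inexact Proximal Steps Without a Separating Hyperplane

Claude

*Autonomous unpublished manuscript*

We determine how many inexact proximal steps are needed to solve a maximal monotone inclusion in $\mathbb R^d$ to accuracy $\varepsilon$. The regularization parameter is fixed, and each step is only known to be within relative distance $\sigma$ of the exact one. Errors are worst-case, and only the steps are counted. For every fixed $d$ and $\sigma\in(0,1)$, the answer is of order $\ln^d(1/\varepsilon)$. If $\sigma=\varepsilon^\gamma$ with fixed $\gamma>0$, the exponent of the logarithm becomes $\min\{d,\lceil 1/(2\gamma)\rceil\}$. A tolerance $\sigma(\varepsilon)$ permits a bound polynomial in $d$ and $\ln(1/\varepsilon)$ if and only if it is polynomially small in $\varepsilon$. By contrast, the residual test of Solodov and Svaiter supplies a separating hyperplane, and $O(d\ln(1/\varepsilon))$ steps satisfying that test suffice for any fixed $\sigma<1$. The lower bounds hold for randomized methods, and also for smooth convex minimization using only gradients with relative error $\sigma$.

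Keywords: Maximal monotone operators, proximal point methods, relative errors, cutting planes, oracle complexity

2020 Mathematics Subject Classification: 90C25, 90C60, 47H05

## 1. Introduction

Let $T$ be a maximal monotone operator on $\mathbb R^d$. This paper concerns the cost of solving

$$0\in T(x) \tag{1.1}$$

by inexact proximal steps. We keep the regularization parameter fixed and scale $T$ so that it equals one. The exact step from $x$ leads to $J(x)$, where $J=(I+T)^{-1}$. The map $F=I-J$ has the same zeros as $T$, satisfies $F(x)\in T(J(x))$, and is firmly nonexpansive:

$$\langle F(x)-F(x'),x-x'\rangle\ge\|F(x)-F(x')\|^2. \tag{1.2}$$

Conversely, every firmly nonexpansive map on $\mathbb R^d$ arises in this way [1]. We assume that (1.1) has a solution in the unit ball. For $\varepsilon\in(0,1)$, we call $x$ an *$\varepsilon$-solution* if $\|F(x)\|\le\varepsilon$.

There are two standard ways to say that $y$ approximates $J(x)$ with relative tolerance $\sigma\in(0,1)$. One is the distance test

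$$\|y-J(x)\|\le\sigma\|y-x\|. \tag{1.3}$$

The other is the residual test, in which a vector $v$ is produced along with $y$:

$$v\in T(y),\qquad \|v+y-x\|\le\sigma\max\{\|v\|,\|y-x\|\}. \tag{1.4}$$

Rockafellar [15] worked with summable tolerances. He used the residual test, with $\|y-x\|$ on the right, as a checkable sufficient condition for (1.3). Solodov and Svaiter [17] showed that $\sigma$ can be held constant in (1.4). The reason is that the hyperplane through $y$ with normal $v$ separates $x$ from the solutions, so one can project onto it. Without this projection the iteration may diverge [17, 6].

It is natural to ask how much is lost when the hyperplane is unavailable, if one is free to use the inexact steps in any way at all. Put $g=(1-\sigma^2)(x-y)$. Expanding the squares shows that (1.3) is equivalent to

$$\|g-F(x)\|\le\sigma\|F(x)\|. \tag{1.5}$$

A *query* at $x$ returns some $g$ satisfying (1.5), and queries are the only access to $T$. Let $N(d,\sigma,\varepsilon)$ be the least number of queries with which a deterministic method always finds an $\varepsilon$-solution. Let $N^*(d,\sigma,\varepsilon)\le N(d,\sigma,\varepsilon)$ be the corresponding number for randomized methods that succeed with probability at least $1/2$ on every instance. Memory and arithmetic are unrestricted.

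We prove that, for fixed $d$ and as $\varepsilon\to0$,

$$N^*(d,\sigma,\varepsilon)\asymp N(d,\sigma,\varepsilon)\asymp\ln^d(1/\varepsilon)\qquad\text{for each fixed }\sigma\in(0,1), \tag{1.6}$$

$$N^*(d,\varepsilon^\gamma,\varepsilon)\asymp N(d,\varepsilon^\gamma,\varepsilon)\asymp\big(\ln(1/\varepsilon)\big)^{\min\{d,\lceil1/(2\gamma)\rceil\}}\qquad\text{for each fixed }\gamma>0. \tag{1.7}$$

The implied constants depend on $d$ and on $\sigma$ or $\gamma$. Under (1.4), $O(d\ln(1/\varepsilon))$ steps suffice for any fixed $\sigma<1$. Thus the choice between the two tests decides whether the complexity is polynomial or exponential in the dimension.

Relation (1.7) can be read in terms of digits. When $d\ge2$, a cost of order $\ln(1/\varepsilon)$ requires steps with at least half as many correct digits as the answer. When $d\ge3$, a cost of order $\ln^2(1/\varepsilon)$ requires a quarter as many, and so on.

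With exact information, bounds polynomial in $d$ and $\ln(1/\varepsilon)$ are classical for convex minimization [13] and for nonexpansive maps [9]. The ellipsoid method also tolerates errors that are small in terms of the target accuracy [7]. Relative gradient errors are treated in [14], and bounded absolute errors in proximal steps in [10]. Vasin and Gasnikov [18] recently showed that relative gradient errors obstruct acceleration for methods satisfying a linear span condition. That result concerns dependence on the condition number and does not exclude a polynomial cutting plane method. We know of no earlier lower bound that does.

Powers of a logarithm do occur in other models. Examples are recursive bisection in the maximum norm [16], the lower bound of order $\ln^2$ for planar Tarski fixed points [5], and optimization with limited memory [3, 2]. The idea of forcing one search to be nested in another is present in [5] and [2]. Here the nesting must be realized by a smooth convex function, against methods with unlimited memory.

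The upper bound in (1.7) uses the following routine, which builds a long inexact proximal step out of short ones. Its averaging step is an accuracy certificate in the sense of Nemirovski, Onn and Rothblum [12]. We write $B(z,r)$ for a closed Euclidean ball.

**Algorithm 1.1.** *Let $G$ be firmly nonexpansive and available with relative error $s>0$, in the sense of (1.5). Let $z\in\mathbb R^d$, $\lambda\ge1$ and $\lambda s^2\le1/4$.*

*Query $z$, obtain $g$, and set $r=2\lambda\|g\|$. If $r=0$, return $\hat y=\hat x=z$. Otherwise let $D_0=B(z,2r)$. For $j=1,\dots,\lceil27d\ln(1/s)\rceil$, query the centroid $x^j$ of $D_{j-1}$, obtain $g^j$, and set*

$$p^j=x^j-z+\lambda g^j,\qquad D_j=\{u\in D_{j-1}\mid\langle p^j,u-x^j\rangle\le0\},$$

*leaving the loop if $p^j=0$. Choose convex weights $\alpha_j$ minimizing*

$$\max_{u\in B(z,r)}\sum_j\alpha_j\langle p^j,x^j-u\rangle. \tag{1.8}$$

*Return $\hat y=\sum_j\alpha_jx^j$, and the point $\hat x$ among the $x^j$ with the smallest $\|g^j\|$.*

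The idea of the lower bounds can be seen in the plane. Picture a function with a steep, narrow valley along a curve $x_2=h(x_1)$. Off the valley floor the gradient is large, and a relative error conceals the gentle slope along the floor. To read that slope, a method must first locate the floor by bisection in $x_2$. Convexity forces $h$ to be almost affine, but leaves room for small unpredictable oscillations. Hence each step of a bisection in $x_1$ requires a new bisection in $x_2$. Theorem 2.4 makes this precise with up to $d$ nested valleys.

## 2. Complexity Analysis

We first record the usual volume estimate.

**Lemma 2.1.** *Let $D_0\subset\mathbb R^d$ be a ball of radius $R$. Let $D_j$ be the intersection of $D_{j-1}$ with a closed halfspace whose boundary passes through the centroid of $D_{j-1}$. If $D_n$ contains a ball of radius $\rho$, then $n\le2.2\,d\ln(R/\rho)$.*

**Proof.** By Grünbaum's theorem [8], each cut retains at most a fraction $1-1/e$ of the volume. Hence $(\rho/R)^d\le(1-1/e)^n$. □

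The next statement is a direct combination of [17] with the method of centers of gravity. It serves as our benchmark.

**Proposition 2.2.** *An $\varepsilon$-solution can be found with at most $3d\ln\frac{8}{(1-\sigma)\varepsilon}$ steps that return pairs $(y,v)$ satisfying (1.4).*

**Proof.** Start from $B(0,2)$ and take each step at the centroid $x$ of the current set. If $\|v\|\le\varepsilon$, stop, since $F(y+v)=v$. Otherwise keep the halfspace $\{u\mid\langle v,u-x\rangle\le0\}$.

By the inequality preceding (2.11) in [17], condition (1.4) gives $\langle v,x-y\rangle\ge(1-\sigma)\|v\|^2/4$. Also $\langle v,\bar x-y\rangle\le0$ for a solution $\bar x\in B(0,1)$. So $B(\bar x,(1-\sigma)\varepsilon/4)$ survives every cut, and Lemma 2.1 applies. □

The valley floors will be built from a smoothed form of interpolation on the Freudenthal–Kuhn triangulation.

**Lemma 2.3.** *Let $0\le n<k$ be integers. There are functions $\chi_\nu\ge0$ on $\mathbb R^n$, indexed by $\nu\in\mathbb Z^n$ and summing to one, such that:*

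(i) *$\chi_\nu(u)=0$ unless $\|\nu-u\|_\infty<2$, and $\max_\nu\chi_\nu(u)\ge1/(2k)$ for every $u$.*

(ii) *For any $\omega:\mathbb Z^n\to[0,1]$, the function $H_\omega=\sum_\nu\omega(\nu)\chi_\nu$ is differentiable, $|\partial_jH_\omega|\le1$, and $\nabla H_\omega$ is $4k^2$-Lipschitz.*

**Proof.** The case $n=0$ is trivial. Otherwise let $t$ and $Y$ be independent and uniform on $[0,1)$ and $[0,1/(2k)]^n$, respectively. Put

$$\chi_\nu(u)=\Pr\big(\lfloor u+t\mathbf 1+Y\rfloor=\nu\big),$$

with the floor taken coordinatewise. The support property is clear. For all $t$ outside a set of measure at most $n/(2k)\le1/2$, this floor equals $\lfloor u+t\mathbf 1\rfloor$ for every $Y$. The latter takes at most $n+1\le k$ values, which proves (i).

The function $\tilde H(u)=\mathbb E\,\omega(\lfloor u+t\mathbf 1\rfloor)$ is $1$-Lipschitz for $\|\cdot\|_1$, and $H_\omega(u)=\mathbb E\tilde H(u+Y)$. The densities of $u+Y$ and $u'+Y$ differ by at most $4k\|u-u'\|_1$ in $L^1$. Therefore $|\partial_jH_\omega|\le1$ and $|\partial_jH_\omega(u)-\partial_jH_\omega(u')|\le4k\|u-u'\|_1$. This gives (ii). □

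We can now prove the main lower bound.

**Theorem 2.4.** *Let $1\le k\le d$ be integers and $\sigma\in(0,1)$. Suppose that*

$$\beta:=\ln(\sigma^{2k-2}/\varepsilon)\ge12k\ln(32k).$$

*Then*

$$N^*(d,\sigma,\varepsilon)\ge\frac12\Big(\frac{\beta}{13k}\Big)^k-1. \tag{2.1}$$

*This holds even if $F$ is known to be the gradient of a strongly convex function, and the answer is a fixed function of the query point.*

**Proof.** We may take $d=k$. For $d>k$, add half the squared norm of the remaining coordinates to the function constructed below, and report that part of the gradient exactly.

*The function.* Set $L=\lceil2\beta/(13k)\rceil$, $Q=3^L$ and $q=715k^3LQ$. For $0\le i\le k$, put

$$a_i=\tfrac12q^{1-i},\qquad\delta_i=5k^2a_i,\qquad\tau_i=\frac{a_i}{13kQ}.$$

For $1\le i\le k$ we then have

$$\tau_{i-1}=11L\delta_i,\qquad 2\tau_i\le\delta_i. \tag{2.2}$$

For $1\le i\le k$ and $\nu\in\mathbb Z^{i-1}$, let the values $\omega_i(\nu)$ be independent and uniform on $\{0,1/Q,\dots,(Q-1)/Q\}$. Write $x_{<i}=(x_1,\dots,x_{i-1})$ and define

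$$h_i(x)=a_iH_{\omega_i}(x_{<i}/\delta_i),\qquad\xi_i(x)=x_i-h_i(x).$$

By Lemma 2.3, $0\le h_i\le a_i-\tau_i$ and $|\partial_jh_i|\le1/(5k^2)$, and $\nabla h_i$ is Lipschitz with constant $4/(25k^2a_i)$. Put $|x|_i=\max_{j\le i}|x_j|$, with $|x|_0=0$. Then

$$\|\nabla\xi_i\|^2\le2,\qquad|\xi_i(x)-\xi_i(x')|\le2|x-x'|_i. \tag{2.3}$$

Let $\psi_i(t)=\max_{|p|\le1}(pt-\tau_ip^2/2)$, so that $\psi_i'(t)$ is $t/\tau_i$ clipped to $[-1,1]$. Define

$$f(x)=\tfrac12\|x\|^2+\sum_{i=1}^k3a_i\psi_i(\xi_i(x)).$$

The $i$th summand is a maximum of functions whose gradients are $12/(25k^2)$-Lipschitz. It therefore becomes convex after adding $6\|x\|^2/(25k^2)$. Hence $f$ is strongly convex with modulus $1/2$. By (2.3), $\nabla f$ is Lipschitz with constant

$$\tfrac32+\sum_i6a_i/\tau_i\le\Lambda:=80k^2Q.$$

We have

$$\partial_jf=x_j+3a_j\psi_j'(\xi_j)-\sum_{i>j}3a_i\psi_i'(\xi_i)\partial_jh_i,\qquad\sum_{i>j}3a_i|\partial_jh_i|\le a_j. \tag{2.4}$$

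If $\xi_j>\tau_j$ then $x_j>0$, and if $\xi_j<-\tau_j$ then $x_j<a_j$. Consequently,

$$|\xi_j(x)|>\tau_j\quad\Longrightarrow\quad|\partial_jf(x)|\ge a_j. \tag{2.5}$$

Call $x$ *$i$-deep* if $|\xi_l(x)|\le\tau_l$ for all $l>i$. Every point is $k$-deep. By (2.5), the minimizer $\bar x$ of $f$ is $0$-deep. Thus $|\bar x_i|\le a_i$ and $\|\bar x\|\le1$.

Now let $w=8q/\sigma$ and $W=\operatorname{diag}(1,w,\dots,w^{k-1})$, and set

$$\varphi(u)=\frac{f(Wu)}{\Lambda w^{2k-2}},\qquad F(u)=\nabla\varphi(u)=\frac{W\nabla f(Wu)}{\Lambda w^{2k-2}}.$$

The function $\varphi$ is strongly convex, its minimizer lies in the unit ball, and its gradient is $1$-Lipschitz. By the Baillon–Haddad theorem [1], $F$ satisfies (1.2). From here on we identify a query $u$ with $x=Wu$.

Suppose that $x$ is not $0$-deep. Since $w^{j-1}a_j=\frac12(8/\sigma)^{j-1}\ge\frac12$, (2.5) gives

$$\|F(u)\|\ge\frac1{2\Lambda w^{2k-2}}>\sigma^{2k-2}(8q)^{-2k}\ge\varepsilon.$$

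The last step uses $8q\le6000k^3\,5^L$, which yields

$$2k\ln(8q)\le6k\ln(32k)+\tfrac{4\ln5}{13}\beta\le\beta.$$

So every $\varepsilon$-solution is $0$-deep.

*The answers.* If $x$ is $0$-deep, let $A(x)=\nabla f(x)$. Otherwise let $j$ be the largest index with $|\xi_j(x)|>\tau_j$, let $e_j$ be the $j$th coordinate vector, and put

$$A(x)=x+3a_j\operatorname{sign}(\xi_j(x))\,e_j+\sum_{i>j}3a_i\psi_i'(\xi_i(x))\nabla\xi_i(x). \tag{2.6}$$

The $l$th coordinate of $A(x)-\nabla f(x)$ vanishes for $l\ge j$. By (2.4), its absolute value is at most $4a_l$ for $l<j$. Using (2.5), we obtain

$$\|W(A(x)-\nabla f(x))\|\le2\sum_{l<j}(8/\sigma)^{l-1}\le\frac\sigma2(8/\sigma)^{j-1}\le\sigma\|W\nabla f(x)\|.$$

Thus $g=WA(x)/(\Lambda w^{2k-2})$ satisfies (1.5). This is the answer we give.

*Counting the queries.* Consider a method with at most $n$ queries, and count its output as one more query. For each $i=0,\dots,k$, go through the $i$-deep queries in order. Call such a query an *$i$-center* if its $|\cdot|_i$-distance from every earlier $i$-center exceeds $\tau_i$. Let $P_i$ be the number of $i$-centers. Then $P_k\le n+1$, and $P_0=1$ whenever the method succeeds. We shall prove that

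$$\mathbb EP_{i-1}\le\frac2L\,\mathbb EP_i,\qquad1\le i\le k. \tag{2.7}$$

Fix $i\ge1$. Call an $i$-center $c$ *close* if $|\xi_i(c)|\le3\tau_i$. The *patch* of $c$ is the set of nodes $\nu\in\mathbb Z^{i-1}$ with $\|\nu-c_{<i}/\delta_i\|_\infty<3$. Its *key* is the lexicographically first node maximizing $\chi_\nu(c_{<i}/\delta_i)$. A close center is *fresh* if its key lies in no patch of an earlier close center. Let $R_i$ be the number of fresh centers.

We first show that

$$P_{i-1}\le R_i+P_i/L. \tag{2.8}$$

Join each close center that is not fresh to one earlier close center whose patch contains its key. This produces a forest with $R_i$ trees and at most $P_i$ vertices. Each edge has $|\cdot|_{i-1}$-length less than $5\delta_i$.

Every $(i-1)$-center is $i$-deep, so it lies within $|\cdot|_i$-distance $\tau_i$ of some $i$-center. By (2.3), that $i$-center is close. Mark one such vertex for each $(i-1)$-center. By (2.2), vertices marked for different $(i-1)$-centers are more than $\tau_{i-1}-2\tau_i\ge10L\delta_i$ apart in $|\cdot|_{i-1}$. Any path between two of them therefore has more than $2L$ edges.

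In a tree with at least two marks, the graph balls of radius $L$ around the marks are disjoint, and each has at least $L$ vertices. Every other tree has at most one mark. This proves (2.8).

Next we show that

$$L\,\mathbb ER_i\le\mathbb EP_i. \tag{2.9}$$

Condition on the random choices of the method and on all $\omega_l$ with $l\ne i$. The entire run can be reproduced by accessing $\omega_i$ only as follows. At each $i$-center $c$, *test* whether $\xi_i(c)$ is above, below or inside $[-3\tau_i,3\tau_i]$. If it is inside, *read* the unread values of $\omega_i$ on the patch of $c$, in a fixed order with the key last.

To see that this suffices, consider a query $x$. Whether $x$ is $i$-deep does not depend on $\omega_i$. If it is not $i$-deep, then (2.6) does not depend on $\omega_i$ either. If it is, then $|x-c|_i\le\tau_i$ for a center $c$ which is $x$ itself or an earlier query. When $c$ is not close, (2.3) shows that $j=i$ in (2.6), and the test gives the sign of $\xi_i(x)$. When $c$ is close, its patch determines $h_i$ in a neighborhood of $x$. In all cases $A(x)$ is known.

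This procedure is a finite decision tree. A test has at most three outcomes, and a reading has at most $Q$. Reading the key of a fresh center has only one possible outcome. Indeed, all other values entering $h_i(c)$ have been read by then, and changing the value at the key changes $\xi_i(c)$ by at least $a_i/(2kQ)>6\tau_i$.

Let $m$ denote the number of readings on the path to a leaf. Kraft's inequality gives

$$\sum_{\text{leaves}}3^{-P_i}Q^{-(m-R_i)}\le1.$$

Each leaf prescribes $m$ distinct values of $\omega_i$, so it has probability at most $Q^{-m}$. Hence $\mathbb E\,3^{LR_i-P_i}\le1$. Jensen's inequality gives (2.9), first conditionally and then by averaging.

Relations (2.8) and (2.9) imply (2.7). The probability of success, averaged over the instances, is therefore at most $(n+1)(2/L)^k$. For this to reach $1/2$ we need $n+1\ge\frac12(L/2)^k$, which gives (2.1). □

**Remark 2.5.** Take $k=d$ and $\varepsilon=\sigma^{2d}(32d)^{-12d}$. Then at least $3^d/2-1$ steps are needed under (1.3). Under (1.4), $O(d^2\ln(2d))$ steps suffice for fixed $\sigma$.

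A convex function with $1$-Lipschitz gradient is the Moreau envelope of a proper lower semicontinuous convex function [11, 1]. So the hard operators $T$ are subdifferentials. The theorem also applies directly to minimizing $\varphi$ from inexact gradients. There the goal may be $\varphi(u)-\min\varphi\le\varepsilon^2/2$, or distance at most $\varepsilon$ from the minimizer, since each implies $\|\nabla\varphi(u)\|\le\varepsilon$.

We turn to the matching upper bound. Recursion on hyperplanes is not immediate, because projecting an answer onto a hyperplane can make its relative error exceed one. We get around this by using the convexity of the set of operators consistent with the answers. We also use the classical fact that a large set of points contains an almost collinear triple (see [4]), whose short proof is included.

**Theorem 2.6.** *For every $d\ge1$ and $\sigma\in(0,1)$ there is a constant $C$ such that $N(d,\sigma,\varepsilon)\le C(1+\ln(1/\varepsilon))^d$ for all $\varepsilon\in(0,1)$.*

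**Proof.** We prove the following statement by induction on $d\ge0$, for all $\sigma\in(0,1)$.

*Given $p\in\mathbb R^d$ and $r,\delta>0$, there is a deterministic procedure which, whatever the answers, makes at most $C(d,\sigma)(1+\ln^+(r/\delta))^d$ queries, all in $B(p,3r)$. If its answers satisfy (1.5) for some monotone $1$-Lipschitz map $F$ with a zero in $B(p,r)$, then one of them has norm at most $\delta$.*

The theorem follows by taking $p=0$, $r=1$ and $\delta=(1-\sigma)\varepsilon$. For $d=0$, query the only point.

Let $d\ge1$ and fix $\sigma<\sigma_1<\sigma_2<1$. Choose $\eta>0$, with $1/\eta$ an integer, so that

$$\theta:=\frac{16\eta}{1-\sigma_1}\le\min\Big\{\frac12,\,1-\frac{\sigma_1}{\sigma_2}\Big\}.$$

Let $E$ be a finite $\eta$-net in the unit sphere, and put $M=2^{|E|}+1$. At any moment, call a map $\Phi:\mathbb R^d\to\mathbb R^d$ a *model* if it is strongly monotone and $1$-Lipschitz, and

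$$\|g-\Phi(x)\|\le\sigma_1\|\Phi(x)\| \tag{2.10}$$

for all queries $x$ and answers $g$ so far. Condition (2.10) says that $\Phi(x)$ lies in the ball with center $g/(1-\sigma_1^2)$ and radius $\sigma_1\|g\|/(1-\sigma_1^2)$. Hence the models form a convex set. Each model has exactly one zero.

*The procedure.* Put $p^0=p$ and $r_j=2^{-j}r$. Let $m\ge0$ be the least integer with $2r_m\le\delta$. In stage $j=0,\dots,m-1$, set

$$\rho=\frac{\eta r_j}{2M},\qquad r'=\frac{\eta\rho}4,\qquad\delta'=\frac{(1-\sigma_2)\delta}4.$$

Take an $(\eta r'/8)$-net in $B(p^j,2r_j)$ whose size depends only on $d$ and $\sigma$. For each point $c$ of this net and each $e'\in E$, run the $(d-1)$-dimensional procedure in the hyperplane $c+(e')^\perp$. Use tolerance $\sigma_2$ and data $c,r',\delta'$, and supply it with the orthogonal projections of the answers onto $(e')^\perp$.

After these runs, let $p^{j+1}$ be a point of $B(p^j,r_j)$ that is the zero of a model. If there is none, let $p^{j+1}=p^j$. After the last stage, query $p^m$.

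The bound on the number of queries follows from the induction hypothesis. Since $\|p^j-p\|\le2r-2r_j$ and $3r'\le r_j$, all queries lie in $B(p,3r)$.

*Correctness.* Let $F$ be as in the statement, with zero $\bar x\in B(p,r)$. Suppose that all answers have norm greater than $\delta$. Then $F$ is nonzero at the finitely many queries. So for small $t>0$ the map $(1-t)F+t(\cdot-\bar x)$ is a model with zero $\bar x$.

We claim that at the end of stage $j$, if one model has its zero in $B(p^j,r_j)$, then the zero of any other model is within $r_j/2$ of it. The claim gives $\bar x\in B(p^j,r_j)$ for all $j\le m$, by induction on $j$. The last answer then has norm at most $2r_m\le\delta$, a contradiction.

Suppose that the claim fails for models $\Phi_0$ and $\Phi_1$. Let $z(t)$ be the zero of $\Phi_t=(1-t)\Phi_0+t\Phi_1$, where $z(0)\in B(p^j,r_j)$. The maps $\Phi_t$, $0\le t\le1$, have a common modulus of strong monotonicity, so $z(\cdot)$ is continuous. At each query, (2.10) gives $\|g\|/2\le\|\Phi_t(x)\|\le\|g\|/(1-\sigma_1)$. Therefore

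$$\|\Phi_t(x)-\Phi_{t'}(x)\|\le\frac{4|t-t'|}{1-\sigma_1}\|\Phi_t(x)\|. \tag{2.11}$$

Follow $z(t)$ until it first reaches distance $r_j/2$ from $z(0)$. Divide that parameter interval into $1/\eta$ equal parts. For one part $S$, the endpoints of the arc $z(S)$ are at least $\eta r_j/2=M\rho$ apart. Thus $S$ has length at most $\eta$, and $z(S)\subset B(p^j,3r_j/2)$ contains points $z^1,\dots,z^M$ with mutual distances at least $\rho$.

Color each pair of indices $a<b$ by an element of $E$ within $\eta$ of the unit vector from $z^a$ to $z^b$. Associate with $b$ the set of colors of the pairs $(a,b)$. Since $M>2^{|E|}$, two indices $b<b'$ have the same set. The color $e$ of $(b,b')$ is then also the color of some pair $(a,b)$. Write $z^-=z^a$, $z=z^b$ and $z^+=z^{b'}$.

Let $x\in B(z,\eta\rho)$ be a query. The unit vectors $u^\pm$ from $x$ to $z^\pm$ satisfy $\|u^\pm\mp e\|\le3\eta$. Write $z^\pm=z(t^\pm)$ with $t^\pm\in S$. Monotonicity gives $\langle\Phi_{t^\pm}(x),u^\pm\rangle\le0$. Together with (2.11), this yields

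$$|\langle\Phi_t(x),e'\rangle|\le\Big(12+\frac4{1-\sigma_1}\Big)\eta\|\Phi_t(x)\|\le\theta\|\Phi_t(x)\| \tag{2.12}$$

whenever $t\in S$ and $\|e'-e\|\le9\eta$.

We now find a hyperplane of stage $j$ that has such a normal and meets $z(S)$ near $z$. Follow the arc from $z$ toward $z^+$ until it first reaches a point $z'$ with $\|z'-z\|=r'/2$. Let $u$ be a unit vector parallel to $z'-z$ with $\langle u,e\rangle\ge0$. Choose $e'\in E$ within $\eta$ of $(e+4\eta u)/\|e+4\eta u\|$. Then $\|e'-e\|\le9\eta$ and $\langle e',u\rangle\ge\eta$.

Choose a net point $c$ within $\eta r'/8$ of $(z+z')/2$. The points $z$ and $z'$ lie on opposite sides of $c+(e')^\perp$. This hyperplane therefore contains a point $z(t)$ with $t\in S$ and $\|z(t)-c\|\le r'$.

All queries of the run associated with $(c,e')$ lie in $B(c,3r')\subset B(z,\eta\rho)$. Let $\Pi$ be the orthogonal projection onto $(e')^\perp$. At those queries, (2.12) gives $\|\Pi\Phi_t(x)\|\ge(1-\theta)\|\Phi_t(x)\|$, and so

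$$\|\Pi g-\Pi\Phi_t(x)\|\le\sigma_1\|\Phi_t(x)\|\le\sigma_2\|\Pi\Phi_t(x)\|.$$

On the hyperplane, $\Pi\Phi_t$ is monotone and $1$-Lipschitz, and it vanishes at $z(t)$. By the induction hypothesis, some answer of this run satisfies $\|\Pi g\|\le\delta'$. For that answer,

$$\|g\|\le2\|\Phi_t(x)\|\le4\|\Pi\Phi_t(x)\|\le\frac{4\delta'}{1-\sigma_2}=\delta.$$

This contradiction proves the claim and the theorem. □

For small tolerances, the depth of the recursion can be made independent of $d$. This is the role of Algorithm 1.1.

**Lemma 2.7.** *In Algorithm 1.1, let $G^+=I-(I+\lambda G)^{-1}$. Then $G^+$ is firmly nonexpansive and has the same zeros as $G$. The algorithm makes at most $30d\ln(1/s)$ queries, and*

$$\|(z-\hat y)-G^+(z)\|\le2s\|G^+(z)\|,\qquad\|G(\hat x)\|\le\frac6\lambda\|G^+(z)\|. \tag{2.13}$$

**Proof.** The assertions about $G^+$ hold because $\lambda G$ is maximal monotone. The count follows from $s\le1/2$.

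Let $y=(I+\lambda G)^{-1}(z)$ and $\rho=\|G^+(z)\|=\|z-y\|=\lambda\|G(y)\|$. Monotonicity and the Lipschitz property give $\rho/\lambda\le\|G(z)\|\le2\rho$. Hence $\rho\le r\le6\lambda\rho$, and we may assume $r>0$.

Put $t_j=\|x^j-y\|$ and $\Delta_j=\|G(x^j)-G(y)\|$. Since $\Delta_j\le t_j\le3r$, we have $\|p^j\|\le8\lambda r$. Moreover,

$$p^j=(x^j-y)+\lambda(G(x^j)-G(y))+\lambda(g^j-G(x^j)),$$

and the last term has norm at most $s(\rho+\lambda\Delta_j)$. By firm nonexpansiveness,

$$\langle p^j,x^j-y\rangle\ge t_j^2+\lambda\Delta_j^2-s\rho t_j-s\lambda\Delta_jt_j\ge\tfrac12(t_j^2+\lambda\Delta_j^2)-s^2\rho^2. \tag{2.14}$$

Here we used $s\rho t_j\le t_j^2/4+s^2\rho^2$ and $s\lambda\Delta_jt_j\le\lambda\Delta_j^2/2+t_j^2/8$.

By the minimax theorem, the minimum of (1.8) equals

$$V=\max_{u\in B(z,r)}\min_j\langle p^j,x^j-u\rangle.$$

Suppose that $V>s^2r^2/(36\lambda^2)$. Then no $p^j$ vanishes, and the ball of radius $s^2r/(288\lambda^3)$ around a maximizer survives all cuts. Since $576\lambda^3/s^2\le s^{-12}$, Lemma 2.1 allows at most $26.4\,d\ln(1/s)$ cuts. This is fewer than were made. Hence $V\le s^2r^2/(36\lambda^2)\le s^2\rho^2$.

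Taking $u=y$ in (1.8) and using (2.14), we obtain

$$\sum_j\alpha_j(t_j^2+\lambda\Delta_j^2)\le4s^2\rho^2.$$

Thus $\|\hat y-y\|\le2s\rho$, which is the first inequality in (2.13). Also, some $j$ has $\Delta_j\le2s\rho/\sqrt\lambda\le\rho/\lambda$, so that $\|G(x^j)\|\le2\rho/\lambda$. Selecting the smallest answer loses a factor of at most $(1+s)/(1-s)\le3$. □

**Theorem 2.8.** *Let $k\ge1$ be an integer and $0<\sigma\le2^{-k-1}$.*

(i) *If $\varepsilon\ge(6\cdot4^k\sigma^2)^k$, then $N(d,\sigma,\varepsilon)\le2\,(30d\ln(1/\sigma))^k$.*

(ii) *If $\varepsilon\ge\sigma^{2k}$, then $N(d,\sigma,\varepsilon)\le C(d,k)\ln^k(1/\sigma)$.*

**Proof.** Put $\lambda=4^{-k}\sigma^{-2}$ and $n=30d\ln(1/\sigma)$. Define $G_0=F$ and $G_{j+1}=G_j^+$. For $j<k$ we have $\lambda(2^j\sigma)^2\le1/4$. By induction and the first inequality in (2.13), each $G_j$ with $j\le k$ can be evaluated with relative error $2^j\sigma$, using at most $n^j$ queries to $F$.

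Given $z$, apply Algorithm 1.1 to $G_{k-1},\dots,G_0$ in turn. Start the first run at $z$ and each later run at the preceding output $\hat x$. This takes at most $n^k+\dots+n\le2n^k$ queries. By the second inequality in (2.13), the final point $x$ satisfies

$$\|F(x)\|\le(6\cdot4^k\sigma^2)^k\|G_k(z)\|.$$

The map $G_k$ is firmly nonexpansive and has a zero in the unit ball, so $\|G_k(0)\|\le1$. Taking $z=0$ proves (i).

For (ii), first apply Theorem 2.6 to $G_k$, with tolerance $1/2$, to find $z$ with $\|G_k(z)\|\le(6\cdot4^k)^{-k}$. The number of evaluations of $G_k$ needed for this depends only on $d$ and $k$. □

Combining the bounds gives the results announced in the Introduction.

**Theorem 2.9.** *Relations (1.6) and (1.7) hold for every $d\ge1$. Moreover, for any function $\sigma:(0,1)\to(0,1)$, the following are equivalent:*

(i) *There is $\varepsilon_0>0$ such that $N(d,\sigma(\varepsilon),\varepsilon)$ is bounded by a polynomial in $d$ and $\ln(1/\varepsilon)$, for all $d$ and all $\varepsilon<\varepsilon_0$.*

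(ii) *The same holds for $N^*$.*

(iii) *There is $\gamma>0$ such that $\sigma(\varepsilon)\le\varepsilon^\gamma$ for all sufficiently small $\varepsilon$.*

**Proof.** Theorem 2.4 with $k=d$ and Theorem 2.6 give (1.6).

For (1.7), let $k_0=\lceil1/(2\gamma)\rceil$ and $k=\min\{d,k_0\}$. In Theorem 2.4 we have $\beta=(1-2\gamma(k-1))\ln(1/\varepsilon)$, and the coefficient is positive. This gives the lower bound. Theorem 2.8(ii) gives the upper bound with exponent $k_0$. Theorem 2.6, with tolerance $1/2$, gives it with exponent $d$.

Statement (iii) implies (i) by Theorem 2.8(i), applied with tolerance $\varepsilon^\gamma$ and a fixed integer $k>1/(2\gamma)$. Clearly (i) implies (ii).

Suppose that (ii) holds with a polynomial of degree at most $m$, where $m\ge1$, and take $d=k=m+1$. If $\sigma(\varepsilon)>\varepsilon^{1/(4m)}$ along a sequence $\varepsilon\to0$, then $\beta\ge\frac12\ln(1/\varepsilon)$ along it. Theorem 2.4 then gives a lower bound of order $\ln^{m+1}(1/\varepsilon)$, contradicting (ii). So (iii) holds. □

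## 3. Concluding Remarks

The residual test of [17] permits a constant tolerance and still gives polynomial oracle complexity. Under the distance test, no method can do this. At constant tolerance the optimal order in fixed dimension is $\ln^d(1/\varepsilon)$. At tolerance $\varepsilon^\gamma$, the exponent drops from $k+1$ to $k$ at $\gamma=1/(2k)$, for each $1\le k<d$.

Our bounds count queries only. The procedure of Theorem 2.6 has very large constants and selects a consistent model at each stage, so it is not meant for computation. The lower bounds assume a fixed regularization parameter, worst-case errors, and no other information such as function values.

Two questions remain open. One is the best dependence on $d$ and $\sigma$ of the constant in (1.6). The other is whether (1.6) persists when the regularization parameter may vary but stays bounded away from zero.
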